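# SHARP RATES OF STRONG CONVERGENCE FOR THE PROXIMAL POINT ALGORITHM UNDER ERROR BOUNDS IN NORMED SPACES

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $D$ be a subset of a real normed space $X$ and let $T:D\to X$ be nonexpansive, with a nonempty set $F$ of fixed points. Fix $0<\lambda<1$, put $\alpha=1-\lambda$, and suppose that $P=\lambda I+\alpha T$ maps $D$ into itself. This is automatic if $D$ is convex and $T(D)\subset D$. The proximal point algorithm for $P$, also called the inexact Krasnoselskii–Mann iteration, produces points $z_n\in D$ with $\|z_{n+1}-Pz_n\|\le\varepsilon_n$, where $\sum\varepsilon_n<\infty$. The classical case is the resolvent of a maximal monotone operator in a Hilbert space, for which $\lambda=1/2$ (Rockafellar [14]). We write
$$d(x)=\operatorname{dist}(x,F),\qquad r(x)=\|x-Tx\|.$$

Muu and Khang [13, Theorem 2] showed that the algorithm converges strongly in any normed space when $(I-P)^{-1}$ is upper semi-continuous at $0$. On bounded sets their hypothesis yields an error bound $d(x)\le\varphi(r(x))$ with $\varphi(t)\to0$ as $t\to0$. It is natural to ask what speed of convergence a given $\varphi$ guarantees.

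In a Hilbert space one has $d(Px)^2\le d(x)^2-\alpha\lambda r(x)^2$. For $\varphi(t)=\kappa t$ this gives the factor $(1-\alpha\lambda/\kappa^2)^{n/2}$, which is attained by a plane rotation (see [5], [12] for linear and [6] for Hölder error bounds). In a general normed space this inequality fails. What is available is the estimate $r(P^nx)\le 2d(x)/\sqrt{\pi\alpha\lambda n}$ of Baillon and Bruck [4] and Cominetti, Soto and Vaisman [9]; see [7] for its sharpness and [8] for inexact iterations. Kohlenbach, López-Acedo and Nicolae [11] turn such estimates into rates of convergence. For $\varphi(t)=\kappa t$, restarting the estimate at the best intervals gives a factor of about $\exp(-\pi\alpha\lambda n/(8e\kappa^2))$. I know of no better rate in this generality.

This paper gives a rate for every error bound and proves two optimality results for linear ones. The rates depend on the number
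$$V=\lambda(1-\lambda^2)-\alpha^3\sum_{i,j\ge1}(\lambda^i+\lambda^j-1)_+ .\tag{1}$$
In the following summary the iteration is exact, $\lambda$ is fixed, and $o(1)$ refers to $\kappa\to\infty$.

- In any normed space, if $\varphi(t)$ is nondecreasing and $\varphi(t)/t$ is nonincreasing and at least $\kappa$, the residual falls below $\varepsilon$ within $(4/V+o(1))\int_\varepsilon^{t_0}\varphi(t)^2t^{-3}dt$ steps. Here $t_0=2r(x_0)/\alpha$. The error bound is needed only at the iterates.
- For $\varphi(t)=\kappa t$ this gives the factor $\exp(-(V/4+o(1))n/\kappa^2)$. The constant $V/4$ is optimal when the error bound is assumed at the iterates.
- If $T$ acts on a space $\ell^\infty(\Gamma)$ and $d\le\kappa r$ holds on the whole space, the optimal constant is $\pi^2V/16$.

For $\lambda=1/2$ these two constants are $3/32\approx0.094$ and $3\pi^2/128\approx0.231$. Restarting gives $0.036$, and the Hilbert constant is $0.125$. Thus, for large $\kappa$, a global error bound forces faster convergence in the supremum norm than in a Hilbert space. One case is not settled exactly. For arbitrary norms, with $D$ convex and the error bound assumed on all of $D$, the best constant is only located between $V/4$ and $\alpha\lambda/2$.

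The proofs estimate all the distances $\|x_m-x_{m+k}\|$ at once. The recursion for these distances, and the "inside-out" coupling used in it, are due to Baillon and Bruck [3] and Bravo and Cominetti [7]. The comparison with a concave profile is modelled on the method of Andrews and Clutterbuck [1] for parabolic equations. Extremal mappings were obtained by nonexpansive extension in $\ell^\infty$ already in [7].

There are two sections. The first establishes the rate of asymptotic regularity. The second deduces the rates of strong convergence and examines their optimality.

## 1. RATE OF ASYMPTOTIC REGULARITY

We call $\varphi:[0,\infty)\to[0,\infty)$ a *modulus* if it is continuous and nondecreasing, vanishes only at $0$, and $\kappa(t)=\varphi(t)/t$ is nonincreasing.

**THEOREM 1.** *For every $0<\eta<1$ there is $\kappa_0=\kappa_0(\lambda,\eta)$ with the following property. Let $x_n=P^nx_0$ and let $\varphi$ be a modulus with $d(x_n)\le\varphi(r(x_n))$ for all $n$. Let $t_0>0$ satisfy $t_0\ge2r(x_0)/\alpha$ and $\kappa(t_0)\ge\kappa_0$. Define $\rho_n\in(0,t_0]$ by*
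$$\int_{\rho_n}^{t_0}\frac{\varphi(t)^2}{t^3}\,dt=(1-\eta)\frac V4\,n.\tag{2}$$
*Then, for all $n,k\ge0$,*
$$r(x_n)\le\rho_n,\qquad d(x_n)\le\varphi(\rho_n),\qquad\|x_n-x_{n+k}\|\le2\varphi(\rho_n).$$

The integral diverges at $0$, so $\rho_n$ is well defined and decreases to $0$. The condition on $\kappa(t_0)$ can always be met by passing to $\max(\varphi(t),\kappa_0t)$. If $\kappa(t)\to\infty$ as $t\to0$, this does not change $\varphi$ near $0$.

The proof needs some notation and two lemmas. Let $U$ be uniformly distributed on $(0,1)$. For $k=1,2,\dots,\infty$ put
$$J=\Big\lceil\frac{\log U}{\log\lambda}\Big\rceil,\qquad J_k=\Big\lceil\frac{\log(1-(1-\lambda^k)U)}{\log\lambda}\Big\rceil .$$
Then $\Pr(J=j)=\alpha\lambda^{j-1}$ for $j\ge1$, so $EJ=1/\alpha$. Also $\Pr(J_k=j)=\alpha\lambda^{j-1}/(1-\lambda^k)$ for $1\le j\le k$. As functions of $U$, $J$ is nonincreasing and $J_k$ is nondecreasing. Moreover $J_k\uparrow J_\infty$ almost surely.

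The variables $J-1$ and $J_\infty-1$ have second moment $\lambda(1+\lambda)/\alpha^2$, and
$$E(J-1)(J_\infty-1)=\sum_{i,j\ge1}\Pr(1-\lambda^j<U<\lambda^i).$$
Hence $\sigma^2:=E(J-J_\infty)^2=2V/\alpha^3$. Since $J$ and $J_\infty$ are oppositely monotone, $\sigma^2\ge2\operatorname{Var}J=2\lambda/\alpha^2$. Together with (1), this gives $\alpha\lambda\le V<2\alpha\lambda$. We set $v=V/\alpha^2$, so that $v/\alpha=\sigma^2/2$.

For finite $k$ put $K_k=k+J-J_k\ge1$. Let $\xi_k$ be equal to $-k$ with probability $\lambda^k$, and otherwise be distributed as $J-J_k$. Then
$$(1-\lambda^k)Ef(K_k)=Ef(k+\xi_k)\quad\text{whenever }f(0)=0.\tag{3}$$

**LEMMA 1.** *Let $(y_j)_{j\in\mathbb Z}$ be a sequence for which the series $x_m=Ey_{m-J}$ converge. Then $x_{m+1}=\lambda x_m+\alpha y_m$ and*
$$x_{m+k}-x_m=(1-\lambda^k)E(y_{m+k-J_k}-y_{m-J}).\tag{4}$$
*Furthermore $E\xi_k=0$ and $\sup_kE|\xi_k|^3<\infty$. The numbers $\sigma_k^2=E\xi_k^2$ tend to $\sigma^2$ and are bounded away from $0$.*

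*Proof.* Splitting off the first $k$ terms of the series gives $x_{m+k}=\lambda^kx_m+(1-\lambda^k)Ey_{m+k-J_k}$. This proves the first two formulas. For $y_j=j$, formula (4) reads $k=(1-\lambda^k)EK_k$, so $E\xi_k=0$ by (3). The moment bound and the limit follow from $|J-J_k|\le J+J_\infty$ and dominated convergence. Finally, $\sigma_k^2\ge\lambda^kk^2>0$ and $\sigma^2>0$. ∎

The two indices on the right of (4) differ by $K_k$. The lemma applies to an orbit $x_n=P^nx_0$ if we put
$$y_j=Tx_j\quad(j\ge0),\qquad y_j=x_0\quad(j<0).\tag{5}$$
The series then reduce to finite sums, so completeness is not needed.

For $0<\delta<1/10$ put $b=\pi/2-2\delta$ and
$$\psi(x)=\sin\big(\min(x+\delta,\pi/2)\big)-\sin\delta\qquad(x\ge0).$$
This function is concave, nondecreasing and $1$-Lipschitz, and $\psi(0)=0$.

**LEMMA 2.** *There is $h=h(\lambda,\delta)\in(0,1)$ such that*
$$(1-\lambda^k)E\big[(1+\mu Je^{hJ})\,\psi(\omega K_k)\big]\le\psi(\omega k)\tag{6}$$
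*whenever $0<\omega\le h$, $0\le\mu\le(1-\delta)v\omega^2$ and $1\le k\le b/\omega$.*

*Proof.* Put $x=\omega k\le b$. The letter $C$ denotes constants depending only on $\lambda$ and $\delta$. For all $y\ge0$,
$$\psi(y)\le\psi(x)+\psi'(x)(y-x)-\tfrac12(\psi(x)+\sin\delta)(y-x)^2+C|y-x|^3 .$$
For $|y-x|\le\delta$ this is Taylor's formula. For $|y-x|>\delta$ it follows from concavity and $(y-x)^2\le|y-x|^3/\delta$. By (3) and Lemma 1,
$$(1-\lambda^k)E\psi(\omega K_k)\le\psi(x)-\tfrac12\omega^2\sigma_k^2(\psi(x)+\sin\delta)+C\omega^3 .$$
Take $h$ so small that $(1-\delta)E[Je^{hJ}]\le(1-\delta/2)/\alpha$ and $E[J^2e^{hJ}]\le C$. Since $\psi(\omega K_k)\le\psi(x)+\omega J$, the term containing $\mu$ in (6) is at most
$$\tfrac12(1-\delta/2)\sigma^2\omega^2\psi(x)+C\omega^3 .$$
It therefore suffices to have
$$(1-\delta/2)\sigma^2\psi(x)+C\omega\le\sigma_k^2\psi(x)+\sigma_k^2\sin\delta .$$
Choose $k_0$ such that $\sigma_k^2\ge(1-\delta/2)\sigma^2$ for $k\ge k_0$. For $k<k_0$ we have $\psi(x)\le k_0\omega$. Since $\inf_k\sigma_k^2>0$, the inequality holds in both cases once $h$ is small enough. ∎

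*Proof of Theorem 1.* Put $c_0=(1-\eta)V/4$. Choose $\delta$ so that $\theta:=\psi(b)=\cos\delta-\sin\delta$ satisfies $(1-\delta)\theta^2\ge1-\eta$. Then choose $\kappa_0$ so that $\alpha/(2\kappa_0)\le h$ and $3c_0/\kappa_0^2\le h$.

Define $\rho_s$ by (2) for all real $s\ge0$, and put $\rho_s=t_0$ for $s<0$. Set
$$\mu_s=\frac{c_0}{\kappa(\rho_s)^2},\qquad\omega_s=\frac{\theta\alpha}{2\kappa(\rho_s)},\qquad G(s,k)=\alpha\rho_s\,\frac{\psi(\omega_sk)}{\omega_s}.$$
Then $\omega_s$ is nonincreasing, $\omega_s\le h$, and $\mu_s\le\min(h/3,(1-\delta)v\omega_s^2)$. For $s>0$ we have $d\rho_s/ds=-\mu_s\rho_s$. Since $\alpha\rho_s/\omega_s=2\varphi(\rho_s)/\theta$, we also have
$$G(s,k)\ge2\varphi(\rho_s)\quad\text{if }\omega_sk\ge b.\tag{7}$$

We first compare $G$ at different times. Fix $m\ge0$ and let $u(s)=\rho_{m-s}/\rho_m$ for $s\ge0$. Then $u'\le\mu_{m-s}u$ almost everywhere, so $u(s)\le e^{hs/3}$. Since $\varphi$ is nondecreasing, $\mu_{m-s}\le\mu_mu(s)^2$. Thus $u'(s)\le\mu_me^{hs}$, and $u(j)\le1+\mu_mje^{hj}$. By concavity, $\psi(\omega k)/\omega$ is nonincreasing in $\omega$. Consequently
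$$G(m-j,k)\le(1+\mu_mje^{hj})\,G(m,k)\qquad(j,k\ge1).\tag{8}$$

Use the notation (5). We claim that
$$\|y_i-y_j\|\le G(i,j-i)\qquad(i<0\le j).\tag{9}$$
Put $k=j-i$. The left side is $\|x_0-Tx_j\|$. It is at most $r(x_0)(1+\alpha j)\le k\,r(x_0)$. Comparing with points of $F$ shows that it is also at most $2d(x_0)\le2\varphi(t_0)$. If $\omega_0k\ge b$, then (9) follows from (7). Otherwise concavity gives $\psi(\omega_0k)\ge\theta\omega_0k/b\ge\omega_0k/2$, and so $G(i,k)\ge\alpha t_0k/2\ge k\,r(x_0)$. This proves (9).

We now show by induction on $m\ge0$ that
$$\|x_m-x_{m+k}\|\le G(m,k)\qquad(k\ge1).\tag{10}$$
By the induction hypothesis, the nonexpansiveness of $T$ and (9), we have $\|y_i-y_j\|\le G(i,j-i)$ whenever $i<m\le j$. If $\omega_mk\le b$, then (4), (8) and (6) give
$$\|x_m-x_{m+k}\|\le(1-\lambda^k)EG(m-J,K_k)\le G(m,k).$$
This range includes $k=1$, and hence $r(x_m)=\|x_m-x_{m+1}\|/\alpha\le\rho_m$. The distance of the iterates to any point of $F$ is nonincreasing. Therefore, for every $k$,
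$$\|x_m-x_{m+k}\|\le2d(x_m)\le2\varphi(\rho_m).$$
By (7), this proves (10) for $\omega_mk>b$ as well. The induction is complete, and it has established all three assertions. ∎

**Remark 1.** The constant $V$ attains its maximum $3/8$ only at $\lambda=1/2$. For $\lambda\le1/2$ the sum in (1) vanishes, and $\lambda-\lambda^3$ is increasing there. For $\lambda>1/2$, keeping only the term $i=j=1$ gives $V\le2\alpha-3\alpha^2+2\alpha^4$. This polynomial has derivative $2(\alpha+1)(2\alpha-1)^2$ and equals $3/8$ at $\alpha=1/2$. The ratio $V/(\alpha\lambda)=3/2$ at $\lambda=1/2$ also appears in the numerical observations of [7, Section 5].

## 2. RATE OF STRONG CONVERGENCE OF THE PROXIMAL POINT ALGORITHM

Let $(z_n)_{n\ge0}$ be generated by the algorithm and put $e_m=\sum_{j\ge m}\varepsilon_j$. Fix $p\in F$ and $R>0$ with $R\ge\|z_0-p\|+e_0$. The set $B=\{x\in D:\|x-p\|\le R\}$ contains every $z_n$ and is invariant under $P$. Fix $0<\eta<1$, and let $\kappa_0$ be as in Theorem 1.

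**THEOREM 2.** *Let $\varphi$ be a modulus with $d(x)\le\varphi(r(x))$ on $B$. Put $t_0=4R/\alpha$, assume $\kappa(t_0)\ge\kappa_0$, and define $\rho_n$ by (2). Then $(z_n)$ is a Cauchy sequence and $d(z_n)\to0$. Suppose in addition that one of the following holds:*

*(i) $F$ is complete;*

*(ii) $(I-P)^{-1}$ is upper semi-continuous at $0$, and no $z_n$ lies in $F$.*

*Then $z_n$ converges strongly to some $\bar z\in F$, and*
$$\|z_n-\bar z\|\le2\varphi(\rho_{n-m})+2e_m\qquad(0\le m\le n).$$

*Proof.* On $B$ we have $r\le2R$, so Theorem 1 applies to the exact orbit of each $z_m$. Also $\|z_n-P^{n-m}z_m\|\le e_m$. Hence, for $m\le n\le n'$,
$$d(z_n)\le\varphi(\rho_{n-m})+e_m,\qquad\|z_n-z_{n'}\|\le2\varphi(\rho_{n-m})+2e_m .$$
This proves the first assertion. It remains to find a limit in $F$.

Under (i), choose $p_n\in F$ with $\|z_n-p_n\|\to0$. These points form a Cauchy sequence, whose limit is the required $\bar z$.

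Under (ii), suppose that $(z_n)$ has no limit in $F$. Being Cauchy, it then has no cluster point in $F$, so the closure of $\{z_n\}$ is disjoint from $F$. Upper semi-continuity now gives $\inf_nr(z_n)>0$. This contradicts $r(z_n)\le2d(z_n)\to0$. ∎

**Remark 2.** Theorem 2 contains Theorem 2 of [13], where the algorithm stops if it reaches a fixed point. Indeed, under upper semi-continuity the function $\sup\{d(x):x\in B,\ r(x)\le t\}$ is bounded by $R$ and tends to $0$ with $t$. Its least concave majorant, plus $\kappa_0t$, is an admissible modulus.

In the two corollaries we assume (i) or (ii).

**COROLLARY 1.** *If $d\le Cr^\gamma$ on $B$, where $C>0$ and $0<\gamma<1$, then*
$$\|z_n-\bar z\|=O\big(n^{-\gamma/(2(1-\gamma))}+e_{\lfloor n/2\rfloor}\big).$$

*Proof.* For $\varphi(t)=\max(Ct^\gamma,\kappa_0t)$, formula (2) gives $\rho_n=O(n^{-1/(2(1-\gamma))})$. Take $m=\lfloor n/2\rfloor$ in Theorem 2. ∎

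This is the exponent obtained for Hilbert spaces in [6].

**COROLLARY 2.** *If $d\le\kappa r$ on $B$, where $\kappa\ge\kappa_0$, then*
$$\limsup_n\|z_n-\bar z\|^{1/n}\le\max\Big(\exp\Big(-\frac{(1-\eta)V}{4\kappa^2}\Big),\ \limsup_n\varepsilon_n^{1/n}\Big).$$

*Proof.* Denote the exponential by $q$. We may assume that the right side is less than $1$; let $q_1<1$ exceed it. For $x\in B\setminus F$, Theorem 1 with $t_0=2r(x)/\alpha\le4d(x)/\alpha$ gives
$$d(P^Nx)\le(4\kappa/\alpha)q^Nd(x).$$
This holds trivially for $x\in F$. Choose $N$ with $(4\kappa/\alpha)q^N<q_1^N$. Since $d(z_{n+N})\le(4\kappa/\alpha)q^Nd(z_n)+e_n$ and $e_n=O(q_1^n)$, we get $d(z_n)=O(q_1^n)$. Finally, $\|z_n-\bar z\|\le2d(z_n)+e_n$. ∎

The constant $V/4$ in Theorem 1 cannot be increased.

**THEOREM 3.** *For every sufficiently large $\kappa$ (depending on $\lambda$ and $\eta$) there are a nonexpansive $T:\ell^\infty\to\ell^\infty$ with $T0=0$ and an orbit $x_n=P^nx_0$ such that $\|x_n\|\le\kappa\,r(x_n)$ for all $n$, and*
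$$\liminf_nd(x_n)^{1/n}\ge\exp\Big(-\frac{(1+\eta)V}{4\kappa^2}\Big).$$

Restricting $T$ to $D=\{0,x_0,x_1,\dots\}$ shows that the constant is also optimal in Corollary 2, where $D$ is not required to be convex.

We construct the orbit first. For $0<\delta<1/10$ put $a=\arctan\delta$ and
$$g(x)=x\cos a\quad(0\le x\le\delta),\qquad g(x)=\sin\big(\min(x-\delta+a,\pi/2)\big)\quad(x\ge\delta).$$
This function is concave, nondecreasing and $1$-Lipschitz, and equals $1$ for large $x$. Its derivative is Lipschitz, and $-g''\le g$ almost everywhere. Since $a\ge\sin a=\delta\cos a$, we have
$$g(x)\ge\sin\big(\min(x\cos a,\pi/2)\big).\tag{11}$$

**LEMMA 3.** *Let $\omega>0$ be sufficiently small, depending on $\lambda$ and $\delta$. Put $\mu=(1+\delta)v\omega^2$, $q=e^{-\mu}$ and $c=Eq^{-J}$. There are $y_j\in\ell^\infty$ $(j\in\mathbb Z)$ such that, with $x_m=Ey_{m-J}$,*
$$\|y_m\|=q^m/2,\qquad\|x_m\|=cq^m/2,$$
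$$\|x_m-x_{m+k}\|\ge\|y_m-y_{m+k}\|=\tfrac12(q^m-q^{m+k})+q^{m+k}g(\omega k)\qquad(k\ge1).\tag{12}$$

*Proof.* It is enough to work in a separable $L^1$ space, since such a space embeds linearly and isometrically in $\ell^\infty$. Let $f(\ell)=g(\omega\ell)$ and $\nu(d\ell)=-\frac12f''(\ell)\,d\ell$. Then $f(k)=2\int\min(k,\ell)\,d\nu$ and $\int\ell\,d\nu=1/2$. Equip $\mathbb R\times(0,\infty)^2$ with the measure $dt\,\nu(d\ell)\,du$, and let $y_j$ be the indicator function of
$$\{(t,\ell,u):\ t\le j<t+\ell,\ u<q^j\}.$$
For small $\omega$ we have $q>\lambda$, so the series for $x_m$ converge. The formulas for $\|y_m\|$ and $\|x_m\|$ are immediate. The sets with indices $m$ and $m+k$ intersect in measure $q^{m+k}\int(\ell-k)_+d\nu$. This gives the equality in (12).

At a fixed point $(t,\ell,u)$, the indices $j$ with $y_j=1$ form an interval of integers. As $U$ varies, the intervals $[m-J,\,m+k-J_k]$ are nested. Hence $y_{m+k-J_k}-y_{m-J}$ cannot take the value $1$ for one $U$ and $-1$ for another. No cancellation therefore occurs in (4), and
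$$\begin{aligned}\|x_m-x_{m+k}\|&=(1-\lambda^k)E\|y_{m+k-J_k}-y_{m-J}\|\\&=\tfrac c2(q^m-q^{m+k})+q^{m+k}(1-\lambda^k)E[q^{-J_k}g(\omega K_k)].\end{aligned}$$
In the second line we used (4) for the scalar sequence $q^j$. Since $c\ge1$, it remains to prove that
$$(1-\lambda^k)E[(1+\mu J_k)\,g(\omega K_k)]\ge g(\omega k)\qquad(k\ge1).\tag{13}$$
All error terms below are uniform in $k$ as $\omega\to0$.

Suppose first that $\omega k\le\delta/2$. Then $g(\omega K_k)=\omega K_k\cos a$ unless $J>\delta/(2\omega)$, and in that event $K_k\le2J$. Using $(1-\lambda^k)EK_k=k$, we get
$$(1-\lambda^k)Eg(\omega K_k)\ge g(\omega k)-2\omega E[J;\,J>\delta/(2\omega)]=g(\omega k)-o(\omega^3).$$
The term containing $\mu$ in (13) is at least $\alpha\mu\omega\cos a$, which is a positive multiple of $\omega^3$. So (13) holds.

Suppose now that $\omega k>\delta/2$. Then $k\to\infty$ as $\omega\to0$, and $g(\omega k)\ge g(\delta/2)>0$. The inequality $-g''\le g$ gives
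$$g(y)\ge g(x)+g'(x)(y-x)-\tfrac12(y-x)^2\big(g(x)+|y-x|\big).$$
By (3) and Lemma 1,
$$(1-\lambda^k)Eg(\omega K_k)\ge(1-\sigma^2\omega^2/2)\,g(\omega k)-o(\omega^2).$$
Since $g(\omega K_k)\ge g(\omega k)-\omega J_k$, the term containing $\mu$ is at least $\mu g(\omega k)/\alpha-o(\omega^2)$. As $\mu/\alpha=(1+\delta)\sigma^2\omega^2/2$, (13) follows again. ∎

*Proof of Theorem 3.* Choose $\delta$ with $(1+\delta)^3\le1+\eta$, and apply Lemma 3 with $\omega=(1+\delta)\alpha/(2\kappa)$. The assignment $0\mapsto0$, $x_n\mapsto y_n$ $(n\ge0)$ is nonexpansive. Extend it to $\ell^\infty$ one coordinate at a time by McShane's formula [10]. By Lemma 1, $x_{n+1}=Px_n$. By (12),
$$r(x_n)=\|x_n-x_{n+1}\|/\alpha\ge q^{n+1}\omega\cos a/\alpha .$$
We have $(1+\delta)\cos a>1$, and $c/q\to1$ as $\kappa\to\infty$. Hence $\|x_n\|\le\kappa r(x_n)$ for large $\kappa$. Finally, $d(x_n)\ge r(x_n)/2\ge q^n/(4\kappa)$, and $\mu=(1+\delta)^3V/(4\kappa^2)$. ∎

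We turn to the space $\ell^\infty(\Gamma)$ of bounded real functions on a set $\Gamma$, which includes $\mathbb R^n$ with the maximum norm. Here an error bound on the whole space gives a better rate, and that rate can be determined.

**THEOREM 4.** *The following hold for every sufficiently large $\kappa$ (depending only on $\lambda$ and $\eta$).*

*(a) Let $T:\ell^\infty(\Gamma)\to\ell^\infty(\Gamma)$ be nonexpansive, with $F\ne\emptyset$ and $d(x)\le\kappa r(x)$ for all $x$. Then, with $C=C(\lambda,\eta)$,*
$$d(P^nx_0)\le C\kappa\,d(x_0)\exp\Big(-\frac{(1-\eta)\pi^2V}{16\kappa^2}\,n\Big).$$

*(b) There are a set $\Gamma$, a mapping $T$ as in (a) with $F=\{0\}$, and a point $x_0$ such that*
$$\|P^nx_0\|\ge\frac12\exp\Big(-\frac{(1+\eta)\pi^2V}{16\kappa^2}\,n\Big)\qquad(n\ge0).$$

Part (a) uses the error bound at points off the orbit. They are supplied by the next lemma, which rests on the intersection property of balls in $\ell^\infty(\Gamma)$ [2].

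**LEMMA 4.** *Let $T$ be as in Theorem 4(a) and let $x_j=P^jx_0$. Suppose that $s\ge0$, $\tau>0$ and the integer $N$ satisfy $\tau N>2d(x_0)$ and*
$$\|x_i-x_j\|\le2s+\tau(j-i)\qquad(0\le i<j<N).$$
*Then $d(x_N)\le s+(\kappa+1)\tau/\alpha$.*

*Proof.* Choose $p\in F$ with $R:=\|x_0-p\|\le\tau N/2$. Use the notation (5), and put $R_j=s+\tau(N-1-j)$. Let $Z$ be the intersection of the closed balls $B(p,R)$ and $B(y_j,R_j)$, $0\le j<N$. We have $\|y_j-p\|\le R$ and $\|y_i-y_j\|\le R_i+R_j$. So in each coordinate the corresponding intervals meet pairwise, and $Z$ is a nonempty product of closed intervals.

Let $z\in Z$. For $j<0$ we also have $\|z-y_j\|\le2R\le R_j$. Hence
$$\|z-x_j\|\le ER_{j-J}=R_j+\tau/\alpha\qquad(0\le j\le N).\tag{14}$$
It follows that $\|Tz-y_j\|\le R_j+\tau/\alpha$ for $0\le j<N$. Also $\|Tz-p\|\le R$. Thus the coordinatewise projection $\Pi$ onto $Z$ moves $Tz$ by at most $\tau/\alpha$.

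The mapping $\Pi T$ is a nonexpansive self-mapping of the bounded closed convex set $Z$, so $\inf_{z\in Z}\|z-\Pi Tz\|=0$. Therefore $\inf_Zr\le\tau/\alpha$, and $\inf_Zd\le\kappa\tau/\alpha$. Now use (14) with $j=N$. ∎

*Proof of Theorem 4(a).* We may assume $d(x_0)>0$. Take $\delta,\psi,b$ as in Lemma 2, and put
$$b'=\frac\pi2-3\delta,\qquad\omega=\frac{\alpha b'}{2(\kappa+1)},\qquad\mu=(1-\delta)v\omega^2,\qquad N=\Big\lceil\frac{3\kappa}{\alpha\psi'(b')}\Big\rceil .$$
For small $\delta$ and large $\kappa$ we have $\mu\ge(1-\eta)\pi^2V/(16\kappa^2)$ and $\omega,\mu\le h$. Since $\mu N=O(1/\kappa)$, we may also assume $e^{\mu N}\psi(b')\le\psi(b)$.

Let $M=2d(x_0)e^{\mu N}/\psi(\omega)$, so that $M\le C\kappa d(x_0)$. Put $G(m,k)=Me^{-\mu m}\psi(\omega k)$ for $m\in\mathbb Z$. We prove (10) for this $G$.

For $m\le N$ we have $G(m,k)\ge2d(x_0)$. This gives (9), and it gives (10) for $m\le N$. Let $m>N$ and assume (10) at all earlier times. For $\omega k\le b$, (10) follows from (4) and (6), because $e^{\mu J}\le1+\mu Je^{hJ}$.

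For the remaining $k$, put $M'=Me^{-\mu(m-N)}$. Apply Lemma 4 to the orbit starting at $x_{m-N}$, with
$$\tau=M'\omega\psi'(b'),\qquad2s=M'\big(\psi(b')-b'\psi'(b')\big).$$
The required distance bounds hold because $\psi$ lies below its tangent at $b'$. Moreover,
$$2d(x_{m-N})\le2\kappa r(x_{m-N})\le2\kappa M'\omega/\alpha<\tau N .$$
The lemma yields
$$2d(x_m)\le2s+2(\kappa+1)\tau/\alpha=M'\psi(b')\le Me^{-\mu m}\psi(b).$$
Since $\|x_m-x_{m+k}\|\le2d(x_m)$, this proves (10) for $\omega k>b$.

Finally, (10) with $k=1$ gives $d(x_n)\le\kappa Me^{-\mu n}\omega/\alpha\le Me^{-\mu n}$. ∎

*Proof of Theorem 4(b).* We add to the orbit of Lemma 3 a block of coordinates on which $T$ is almost a shift. This block will enforce the error bound everywhere. Choose $\delta$ with $(1+\delta)^5<1+\eta$, and put
$$\ell_0=(1+\delta)\frac\pi2,\qquad L=\Big\lfloor\frac{2\kappa}{1+\delta}\Big\rfloor,\qquad\omega=\frac{\alpha\ell_0}L .$$
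Take $\mu,q,x_m,y_m$ from Lemma 3. For large $\kappa$,
$$\mu=(1+\delta)V\ell_0^2/L^2\le(1+\eta)\pi^2V/(16\kappa^2).$$
The constants below depend only on $\lambda$ and $\delta$.

*The new coordinates.* Since $\ell_0\cos a>\pi/2$, there is a smooth function $\chi$ on $\mathbb R$ that vanishes near $0$ and satisfies $0\le\chi'\le\cos a$ and $\chi(t+\ell_0)=\chi(t)+\pi/2$. Put $H=\frac12\cos2\chi$. Then $H(t+\ell_0)=-H(t)$, and by (11),
$$|H(t)-H(t')|\le g(|t-t'|).\tag{15}$$
Wherever $H=1/2$ we have $\chi'=0$, and hence $H''=0$. By periodicity and compactness, there is $\epsilon\in(0,1/4)$ such that $H\ge1/2-\epsilon$ implies $H''\ge-1/4$. Taylor's formula gives, uniformly in $t$,
$$\begin{aligned}\Delta(t)&:=H(t)-E\big[q^{-J}H(t+\omega(J-1/\alpha))\big]\\&=-\tfrac12\omega^2\big((1+\delta)\sigma^2H(t)+H''(t)\operatorname{Var}J\big)+O(\omega^3).\end{aligned}$$
Recall that $\operatorname{Var}J\le\sigma^2/2$. For small $\omega$ we therefore have
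$$|\Delta|\le C\omega^2,\qquad\Delta(t)\le0\ \text{ whenever }H(t)\ge1/2-\epsilon.\tag{16}$$

Let $W$ be the space of bounded functions $w$ on $\mathbb R$ with $w(t+\ell_0)=-w(t)$. It is isometric to $\ell^\infty([0,\ell_0))$. Let $X=\ell^\infty\times W$ with the maximum norm; this is a space $\ell^\infty(\Gamma)$. The shift $Sw(t)=w(t-\omega/\alpha)$ is an isometry of $W$ with $S^L=-I$. Hence
$$\|w\|\le\tfrac L2\|w-Sw\|.\tag{17}$$
Put
$$w_j(t)=q^jH(t-\omega j),\qquad u_m=Ew_{m-J},\qquad\hat y_j=(y_j,w_j),\qquad\hat x_m=(x_m,u_m).$$
By (12) and (15),
$$\|\hat y_m-\hat y_n\|=\|y_m-y_n\|\le\|\hat x_m-\hat x_n\|,\qquad\|\hat y_m\|=q^m/2\le\|\hat x_m\|.$$
Moreover,
$$w_m(t)-Su_m(t)=q^m\Delta(t-\omega m).\tag{18}$$
Taking $t=\omega m$ in (18) and using (16), we see that $\|u_m\|\ge q^m/2=\|y_m\|$.

*The mapping.* For each coordinate $\gamma$ of $X$, define the $1$-Lipschitz functions
$$A_\gamma^-(x)=\sup_{m\ge0}\big(\hat y_m(\gamma)-\|x-\hat x_m\|\big),\qquad A_\gamma^+(x)=\inf_{m\ge0}\big(\hat y_m(\gamma)+\|x-\hat x_m\|\big).$$
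Both equal $\hat y_m(\gamma)$ at $x=\hat x_m$. For $x=(z,w)$ define $Tx=(T_1x,T_2x)$ by
$$T_1x(i)=\min\big(\|w\|,\max(-\|w\|,A_i^-(x))\big)\qquad(i\in\mathbb N),$$
$$T_2x(t)=\min\big(A_t^+(x),\max(A_t^-(x),Sw(t))\big)\qquad(0\le t<\ell_0).$$
Every coordinate of $T$ is $1$-Lipschitz, and $T\hat x_m=\hat y_m$. So $T$ is a nonexpansive self-mapping of $X$, and $\hat x_n=P^n\hat x_0$. Since $\|\hat x_n\|\ge q^n/2$, it remains only to check that $F=\{0\}$ and that the error bound holds.

*The error bound.* Fix $x=(z,w)$, $t\in\mathbb R$ and $m\ge0$, and put
$$\beta=w_m(t)-\|x-\hat x_m\|-Sw(t).$$
From (18) and from $\|\hat x_m\|\ge q^m/2$ we obtain, respectively,
$$\beta\le q^m\Delta(t-\omega m),\qquad\beta\le q^m\big(H(t-\omega m)-\tfrac12\big)+2\|x\|.$$
Suppose $\beta>0$. The first inequality and (16) give $H(t-\omega m)<1/2-\epsilon$. The second then gives $\epsilon q^m<2\|x\|$. Returning to the first, we get $\beta\le C'\omega^2\|x\|$ with $C'=2C/\epsilon$.

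Thus $A_t^-(x)\le Sw(t)+C'\omega^2\|x\|$ for all real $t$. Since $A_t^+=-A_{t+\ell_0}^-$, we also have $A_t^+(x)\ge Sw(t)-C'\omega^2\|x\|$. Consequently
$$\|T_2x-Sw\|\le C'\omega^2\|x\|,\qquad\|T_1x\|\le\|w\|.$$
In particular $T0=0$. Using (17), we find
$$\|x\|\le\|w\|+r(x)\le\big(\tfrac L2+1\big)r(x)+\tfrac L2C'\omega^2\|x\|.$$
Here $L\omega^2=O(1/\kappa)$ and $L/2\le\kappa/(1+\delta)$. For large $\kappa$ this gives $\|x\|\le\kappa r(x)$ for all $x\in X$, and in particular $F=\{0\}$. ∎

**Remark 3.** The proof of Corollary 2 carries Theorem 4(a) over to the inexact algorithm. Since $V\ge\alpha\lambda$, the constant $\pi^2V/16$ exceeds the Hilbert constant $\alpha\lambda/2$ for every $\lambda$.

For arbitrary norms and an error bound on a convex set, Corollary 2 and the plane rotations place the best constant in $[V/4,\alpha\lambda/2]$. The ratio of these endpoints is at most $2$, and equals $4/3$ for $\lambda=1/2$. The exact value in that case is left open.
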